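\documentclass[onecolumn]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Links}{\mathcal{L}}
\newcommand{\Ord}{\mathcal{O}}
\newcommand{\Ramps}{\mathcal{R}}
\newcommand{\Dom}{\mathcal{D}}
\newcommand{\Lin}{\mathcal{L}^{\mathrm{in}}}
\newcommand{\Lout}{\mathcal{L}^{\mathrm{out}}}
\newcommand{\fin}{f^{\mathrm{in}}}
\newcommand{\fout}{f^{\mathrm{out}}}
\newcommand{\rc}{\rho^{\mathrm{crit}}}
\newcommand{\rj}{\rho^{\mathrm{jam}}}

\title{A Direct Proof of Optimal Ramp Metering\\ for a Compartmental Traffic Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coogan and Arcak showed that, in their compartmental traffic model with constant input flows, a linear program yields constant metering rates that maximize throughput at equilibrium. We prove this theorem in two short paragraphs, starting from the definitions. The proof regards an onramp as a link whose supply is its input flow, so that one inequality gives the upper bound and one choice of densities attains it on all links. We also give short proofs of their three principal results on equilibrium flows in acyclic networks with positive split ratios: existence, uniqueness on polytrees, and global convergence when every junction is a merge whose incoming links have equal split ratios.
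\end{abstract}

\section{Introduction}

Linear programs have been used to set ramp metering rates since the work of Wattleworth and Berry \cite{WB}. Such a program is static, and one must show that its solution is sustained, and cannot be bettered, in a model where queues spill back. The usual model of this kind is the Cell Transmission Model of Daganzo \cite{Dag}, whose equilibria on a single freeway were described in \cite{Gomes}. Coogan and Arcak \cite{CA} extended it to acyclic networks with nonlinear supply and demand. Their main theorem \cite[Theorem 1]{CA} states that, for constant input flows, constant metering rates read off from a linear program induce an equilibrium flow of maximum throughput.

We give a direct proof of that theorem. The argument in \cite{CA} bounds equilibrium flows by contradiction (Proposition 1 there) and then replaces an arbitrary metering strategy with a second one having a freeflow equilibrium (Proposition 7). The replacement treats ordinary links and two kinds of onramps separately, and its verification repeats a computation from Proposition 2. Our proof needs no second strategy and no separate constructions. We assign each onramp a supply equal to its input flow. All capacity constraints of the program then come from one inequality, and the equilibrium is obtained on every link by taking the largest density, up to the critical one, at which demand equals the prescribed flow.

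The original proof is itself short, and the idea of realizing a flow by freeflow densities belongs to it. Our gain on this theorem is therefore one of economy. The gain is larger for the three results that occupy most of the analysis in \cite{CA}, which we also reprove. In particular, global convergence in merging networks is obtained there from piecewise Jacobians, a Lyapunov function adapted from \cite{Maeda}, and LaSalle's principle. Our proof uses none of these.

Our treatment is close to that of Lovisari, Como, Rantzer, and Savla \cite{LCRS}, who define capacity as the maximum of the smaller of demand and supply, construct freeflow equilibria for a general class of junction rules, and select equilibria by convex programming. They give onramps infinite supply, whereas the finite value used here is what produces the onramp constraints of the program. Throughput-maximizing equilibria of a freeway are studied by duality in \cite{SGGL}. We do not know of a later proof that shortens the one in \cite{CA}.

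The convergence proof borrows two ideas. Monotonicity together with conservation of mass gives an $\ell_1$ contraction, as observed by Crandall and Tartar \cite{CT} and used for flow networks in \cite{CLS}. The second idea is the asymptotic regularity of averaged nonexpansive maps \cite{Ish,EO}, of which we prove a one-sided version in continuous time.

Section \ref{sec:model} recalls the model, and Section \ref{sec:equil} defines equilibria and states the three results about them. Section \ref{sec:ramp} proves the main theorem, using only the model and Definition \ref{def:eq}. The appendix contains the proofs for Section \ref{sec:equil}.

\section{The Traffic Model}
\label{sec:model}

\subsection{Links and junctions}

The model is that of \cite{CA}, with slightly weaker regularity assumptions. A finite directed graph has junctions $\mathcal{V}$ and \emph{ordinary links} $\Ord$. Traffic enters through a finite set $\Ramps$ of \emph{onramps}, and onramp $l$ receives a constant \emph{input flow} $d_l\geq0$. Put $\Links=\Ord\cup\Ramps$. Link $l$ ends at the junction $\sigma(l)$. The links entering and leaving $v$ form the sets $\Lin_v$ and $\Lout_v$, and $v$ is a \emph{sink} if $\Lout_v$ is empty.

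A fraction $\beta_{lk}\geq0$ of the outflow of $l$ moves to $k$. Here $\beta_{lk}=0$ unless $k\in\Lout_{\sigma(l)}$, and $\sum_k\beta_{lk}\leq1$. The remainder leaves the network.

\begin{assum}
\label{as:graph}
There is no directed cycle, and $\beta_{lk}>0$ whenever $k\in\Lout_{\sigma(l)}$.
\end{assum}

\subsection{Supply, demand, and capacity}

The density of an ordinary link lies in $X_l=[0,\rj_l]$, where $0<\rj_l<\infty$. For an onramp we take $X_l=[0,\infty]$, where $\infty$ represents an unbounded queue. The product $X=\prod_lX_l$ is compact, and $\Dom$ denotes the set of its points with finite coordinates. We write $D_l$ and $S_l$ for the demand and supply functions called $\Phi^{\mathrm{out}}_l$ and $\Phi^{\mathrm{in}}_l$ in \cite{CA}.

\begin{assum}
\label{as:ds}
Every link has a bounded, Lipschitz, nondecreasing \emph{demand} $D_l$ with $D_l(0)=0$. On onramps, $D_l(\infty)=\sup D_l$. Every ordinary link has a Lipschitz, nonincreasing \emph{supply} $S_l$ with $S_l(\rj_l)=0$.
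\end{assum}

On an ordinary link, fix a \emph{critical density} $\rc_l$ at which demand and supply are equal. On an onramp we set
\[
S_l\equiv d_l,\qquad \rc_l=\infty .
\]
The \emph{capacity} of any link is $c_l=\min\{D_l(\rc_l),S_l(\rc_l)\}$. This is the critical flow on an ordinary link and $\min\{D_l(\infty),d_l\}$ on an onramp. Since $D_l$ is nondecreasing and $S_l$ is nonincreasing,
\begin{equation}
\label{eq:cap}
\min\{D_l(x),S_l(x)\}\leq c_l\qquad\forall l\in\Links,\ x\in X_l .
\end{equation}

\subsection{Dynamics}

Junctions follow the proportional priority, first-in-first-out rule. For $\rho\in X$, let $\alpha^v(\rho)$ be the largest $\alpha\in[0,1]$ such that
\begin{equation}
\label{eq:rule}
\alpha\sum_{l\in\Lin_v}\beta_{lk}D_l(\rho_l)\leq S_k(\rho_k)\qquad\forall k\in\Lout_v .
\end{equation}
In particular, $\alpha^v=1$ at a sink. The flows are
\[
\fout_l=\alpha^{\sigma(l)}D_l(\rho_l)\quad(l\in\Links),\qquad
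\fin_k=\sum_l\beta_{lk}\fout_l\quad(k\in\Ord),\qquad
\fin_l=d_l\quad(l\in\Ramps),
\]
and the densities obey $\dot\rho=F(\rho)$, where $F=\fin-\fout$. By construction, every link satisfies $\fout_l\leq D_l(\rho_l)$ and $\fin_l\leq S_l(\rho_l)$. If $\alpha^v<1$, then $\fin_k=S_k(\rho_k)$ for some $k\in\Lout_v$.

\section{Equilibria under Constant Input Flows}
\label{sec:equil}

The following restates \cite[Definition 4]{CA}.

\begin{definition}
\label{def:eq}
A point $\rho\in X$ is an \emph{equilibrium density} if, for each link $l$, either $F_l(\rho)=0$, or $F_l(\rho)>0$ and $\rho_l=\infty$. The vector $f=\fout(\rho)$ is then an \emph{equilibrium flow}, and its \emph{throughput} is $\sum_{l\in\Ramps}f_l$.
\end{definition}

Ordinary links have finite density, so every equilibrium flow satisfies
\begin{equation}
\label{eq:cons}
f_k=\sum_l\beta_{lk}f_l\qquad\forall k\in\Ord .
\end{equation}
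The next three statements, under Assumptions \ref{as:graph} and \ref{as:ds}, contain Propositions 5, 6, and 8 of \cite{CA}.

\begin{prop}
\label{prop:exist}
There is at least one equilibrium flow.
\end{prop}

\begin{prop}
\label{prop:tree}
If the underlying undirected graph has no cycle, as in a polytree, then there is at most one equilibrium flow.
\end{prop}

\begin{prop}
\label{prop:conv}
Suppose that each junction $v$ other than a sink has a single outgoing link $k$, and that $\beta_{lk}$ has the same value $b_v$ for all $l\in\Lin_v$. Then there is exactly one equilibrium flow $f$. For every $\rho(0)\in\Dom$, we have $\fout_l(\rho(t))\to f_l$ for all $l\in\Links$ and $\fin_k(\rho(t))\to f_k$ for all $k\in\Ord$.
\end{prop}

\section{Optimal Ramp Metering}
\label{sec:ramp}

\begin{definition}
A \emph{constant metering strategy} assigns a rate $m_l\geq0$ to each onramp. The \emph{metered network} has demands $D^m_l=\min\{D_l,m_l\}$ for $l\in\Ramps$ and $D^m_l=D_l$ for $l\in\Ord$.
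\end{definition}

The capacities $c_l$ always refer to the unmetered demands. In our notation the linear program of \cite{CA} reads
\begin{equation}
\label{eq:lp}
\text{maximize}\ \sum_{l\in\Ramps}f_l\qquad
\text{subject to \eqref{eq:cons} and }\ 0\leq f_l\leq c_l\quad\forall l\in\Links .
\end{equation}
Its feasible set is compact and contains $0$, so a maximizer exists.

\begin{thm}
\label{thm:main}
Let $f^\star$ be a maximizer of \eqref{eq:lp}. Let $m$ be any constant metering strategy with $m_l=f^\star_l$ when $f^\star_l<d_l$, and $m_l\geq f^\star_l$ when $f^\star_l=d_l$. Then $f^\star$ is an equilibrium flow of the metered network, and no equilibrium flow under any constant metering strategy has greater throughput.
\end{thm}

\begin{proof}
(upper bound) Let $f$ be an equilibrium flow with density $\rho$ under any constant strategy. On every link, $0\leq f_l\leq D_l(\rho_l)$ and $f_l\leq\fin_l\leq S_l(\rho_l)$, so $f_l\leq c_l$ by \eqref{eq:cap}. As \eqref{eq:cons} also holds, $f$ is feasible for \eqref{eq:lp}.

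(attainment) On every link, $D^m_l(0)=0\leq f^\star_l\leq D^m_l(\rc_l)$. By continuity there is a largest $\rho_l\in[0,\rc_l]$ with $D^m_l(\rho_l)=f^\star_l$. For $k\in\Ord$,
\[
\sum_l\beta_{lk}D^m_l(\rho_l)=f^\star_k\leq c_k\leq S_k(\rho_k).
\]
Hence every $\alpha^v$ equals $1$, so $\fout=f^\star$ and $F_k=0$ on $\Ord$. On an onramp, $F_l=d_l-f^\star_l\geq0$. If this is positive, then $m_l=f^\star_l$, so $D^m_l(\infty)=f^\star_l$ and the largest choice is $\rho_l=\infty$. Thus $\rho$ is an equilibrium density.
\end{proof}

The proof applies to feasible and infeasible input flows alike, and it does not use Assumption \ref{as:graph}.

The words ``induces'' and ``maximum'' in the original theorem admit stronger readings: that $f^\star$ is the only equilibrium flow, and that time-varying metering does no better. Both are true. The first follows by tracing congestion downstream, as in the proof of \cite[Proposition 3]{CA}.

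\begin{prop}
\label{prop:only}
Under Assumptions \ref{as:graph} and \ref{as:ds}, the metered network of Theorem \ref{thm:main} has no equilibrium flow other than $f^\star$.
\end{prop}

\begin{proof}
Let $f$ be an equilibrium flow with density $\rho$. On onramps, $f_l\leq\min\{d_l,m_l\}=f^\star_l$. By \eqref{eq:cons} and acyclicity, $f\leq f^\star$ on all links, with equality everywhere if there is equality on the onramps.

Call $l$ \emph{held} if $f_l<f^\star_l\leq D^m_l(\rho_l)$. An onramp with $f_l<f^\star_l$ has $\rho_l=\infty$, so it is held. If $l$ is held, then $\alpha^{\sigma(l)}<1$, and some $k\in\Lout_{\sigma(l)}$ has $f_k=S_k(\rho_k)$. Since $\beta_{lk}>0$, we have $f_k<f^\star_k\leq c_k$. Therefore $\rho_k>\rc_k$ and $D_k(\rho_k)\geq c_k$, so $k$ is held too. A finite acyclic graph has no infinite directed walk, so no link is held.
\end{proof}

\begin{prop}
\label{prop:avg}
Under Assumption \ref{as:ds}, let $\rho(t)\in\Dom$ be a trajectory with constant input flows and measurable metering rates $m_l(t)\geq0$. Put $\bar f(T)=\frac1T\int_0^T\fout\,dt$. Then
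\[
\limsup_{T\to\infty}\sum_{l\in\Ramps}\bar f_l(T)\leq\sum_{l\in\Ramps}f^\star_l .
\]
\end{prop}

\begin{proof}
For $k\in\Ord$ and almost every $t$,
\[
\fout_k+\tfrac{d}{dt}\max\{\rho_k-\rc_k,0\}\leq c_k .
\]
Indeed, the left side is $\fout_k\leq D_k(\rho_k)\leq c_k$ when $\rho_k\leq\rc_k$, and it is $\fin_k\leq S_k(\rho_k)\leq c_k$ otherwise. Hence $\bar f_k\leq c_k+\rj_k/T$. We also have $|\bar f_k-\sum_l\beta_{lk}\bar f_l|\leq\rj_k/T$. On an onramp, $\bar f_l\leq\min\{D_l(\infty),\,d_l+\rho_l(0)/T\}$. Thus every limit point of the bounded family $\bar f(T)$ is feasible for \eqref{eq:lp}.
\end{proof}

Metered demands satisfy Assumption \ref{as:ds}. On the merging networks of Proposition \ref{prop:conv}, the strategy of Theorem \ref{thm:main} therefore drives the flows to $f^\star$ from every initial state in $\Dom$. We make no claim of global convergence on other networks.

\begin{example}
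In \cite[Example 2]{CA}, onramp $1$ splits equally between links $2$ and $3$, and link $2$ merges with onramp $4$ into link $5$. The onramps have capacity $2500$ and the ordinary links have capacity $3000$. Since $f_1+f_4=\frac12f_1+f_5\leq4250$, the maximizer has $f^\star_1=2500=d_1$ and $f^\star_4=1750<d_4$. The proof of Theorem \ref{thm:main} selects $\rho_4=\infty$. It selects $\rho_1=\infty$ if $m_1=2500$, and a finite $\rho_1$ if $m_1>2500$.
\end{example}

\section{Conclusions}

Once an onramp is given its input flow as a supply, the optimal metering theorem reduces to one capacity inequality and the intermediate value theorem. The structure of the graph matters only for questions of uniqueness and convergence. Our convergence argument relies on cooperativity, and it does not extend as it stands to networks with diverging junctions.

\appendix
\section{Proofs of the Results on Equilibria}

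Assumptions \ref{as:graph} and \ref{as:ds} hold throughout. We first record the regularity of $F$. With $T_k=\sum_j\beta_{jk}D_j$, the junction rule gives
\begin{equation}
\label{eq:explicit}
\fout_l=\min\Big\{D_l,\ \min_{k\in\Lout_{\sigma(l)}}\frac{S_kD_l}{T_k}\Big\}
\end{equation}
when $D_l>0$, and $0\leq\fout_l\leq D_l$ always. Hence $\fout_l$ is a continuous function of the demands and supplies. Where the term with index $k$ attains the minimum, we have $S_k\leq T_k$ and $\beta_{lk}D_l\leq T_k$, so its partial derivatives in $S_k$ and in each $D_j$ are at most $1/\beta_{lk}$ in absolute value. It follows that $F$ is bounded and continuous on $X$ and Lipschitz on $\Dom$. Moreover,
\begin{equation}
\label{eq:inward}
F_l\geq0\ \text{ if }\rho_l=0,\qquad F_l\leq0\ \text{ if }l\in\Ord\text{ and }\rho_l=\rj_l .
\end{equation}
Trajectories starting in $\Dom$ therefore stay in $\Dom$ for all $t\geq0$ and are continuously differentiable.

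\subsection{Proof of Proposition \ref{prop:exist}}

Identify each $X_l$ with $[0,1]$ by an increasing homeomorphism. By Brouwer's theorem, the continuous self-map of the cube given by
\[
u_l\mapsto\min\{1,\max\{0,u_l+F_l(u)\}\}
\]
has a fixed point. At this point $F_l<0$ forces $u_l=0$, and $F_l>0$ forces $u_l=1$. By \eqref{eq:inward}, the first case never occurs and the second occurs only on onramps. This is Definition \ref{def:eq}. \qed

\subsection{Proof of Proposition \ref{prop:tree}}

The local comparisons below are those of \cite{CA}. A count replaces the alternating sequences of links constructed there.

Suppose $(\rho,f,\alpha)$ and $(\tilde\rho,\tilde f,\tilde\alpha)$ describe equilibria with $f\neq\tilde f$. Color a link red if $f_l>\tilde f_l$, and a junction red if $\alpha^v>\tilde\alpha^v$. Use blue for the reverse inequalities. A \emph{region} is a connected component of the undirected graph formed by the links of one color, with onramps counted as pendant edges. Observe that
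\begin{equation}
\label{eq:head}
\text{if $l$ is red and $\tilde\rho_l\geq\rho_l$, then $\sigma(l)$ is red,}
\end{equation}
because $\tilde\alpha^{\sigma(l)}D_l(\tilde\rho_l)<\alpha^{\sigma(l)}D_l(\rho_l)\leq\alpha^{\sigma(l)}D_l(\tilde\rho_l)$.

We claim that each red region contains a red junction entered by a blue link. By \eqref{eq:cons}, we can follow red links upstream to a red onramp of the region. There $\tilde f_l<d_l$, so $\tilde\rho_l=\infty$ and the head of the onramp is red by \eqref{eq:head}. Among the links of the region with a red head, now choose $l$ furthest downstream, and put $v=\sigma(l)$. Since $\tilde\alpha^v<1$, some $k\in\Lout_v$ has $\tilde f_k=S_k(\tilde\rho_k)$. If $k$ were red, then $S_k(\tilde\rho_k)<f_k\leq S_k(\rho_k)$ would give $\tilde\rho_k>\rho_k$, and \eqref{eq:head} would contradict the choice of $l$. So $\tilde f_k\geq f_k$. As $l$ is red and $\beta_{lk}>0$, equation \eqref{eq:cons} shows that a blue link enters $v$.

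By symmetry, each blue region contains a blue junction entered by a red link. Choose one such junction for each region. The choices are distinct, since a junction has at most one color and lies in at most one region of that color. Form a multigraph whose vertices are the regions, with each chosen junction as an edge joining the two regions through it. It has as many edges as vertices, so it contains a cycle, possibly of length two. Joining consecutive junctions of this cycle by paths within the regions gives a nontrivial closed walk that repeats no link. This is impossible in a graph without undirected cycles. \qed

\subsection{Proof of Proposition \ref{prop:conv}}

An undirected cycle in which each junction has at most one outgoing link would be a directed cycle. Propositions \ref{prop:exist} and \ref{prop:tree} thus give a unique equilibrium flow. Since $X$ is compact and the flows are continuous, it suffices to show that every limit point of $\rho(t)$ in $X$ is an equilibrium density.

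\smallskip\noindent\textbf{(Monotonicity)} At a junction $v$ with outgoing link $k$, we have $\fin_k=\min\{b_v\sum_{j\in\Lin_v}D_j,\,S_k\}$. Together with \eqref{eq:explicit}, this shows that $F_l$ is nondecreasing in $\rho_j$ for $j\neq l$.

As in \cite{CA}, define positive weights by $w_l=1$ if $\sigma(l)$ is a sink, and $w_l=b_{\sigma(l)}w_k$ if $k$ leaves $\sigma(l)$. The internal flows cancel in
\begin{equation}
\label{eq:mass}
w'F(\rho)=\sum_{l\in\Ramps}w_ld_l-\sum_{l:\ \sigma(l)\text{ a sink}}D_l(\rho_l),
\end{equation}
so $w'F$ is nonincreasing in $\rho$.

Rescale time so that each $F_l$ is $1$-Lipschitz in $\rho_l$. Then $G(x)=x+F(x)$ preserves the componentwise order on $\Dom$. It extends continuously to $X$, with values in $(-\infty,\infty]^{\Links}$, and preserves order there. Variation of constants in $\dot\rho=G(\rho)-\rho$ gives
\begin{equation}
\label{eq:voc}
\rho(t)-e^{s-t}\rho(s)=\int_s^te^{r-t}G(\rho(r))\,dr\qquad(0\leq s\leq t).
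\end{equation}

Let $N(y)=\sum_lw_l\max\{-y_l,0\}$, which is subadditive and positively homogeneous. For $x,y\in\Dom$, put $p=\min\{x,y\}$ componentwise. Then $G(p)\leq G(x)$ and $G(p)\leq G(y)$, so by \eqref{eq:mass},
\begin{equation}
\label{eq:nonexp}
N(G(x)-G(y))\leq w'(G(y)-G(p))\leq w'(y-p)=N(x-y).
\end{equation}

\smallskip\noindent\textbf{(The negative part of $\dot\rho$ tends to zero)} For $h>0$, let $y_h(t)=\rho(t+h)-\rho(t)$. By \eqref{eq:voc} and \eqref{eq:nonexp}, the function $y=y_h$ satisfies
\begin{equation}
\label{eq:key}
N\big(y(t)-e^{s-t}y(s)\big)\leq\int_s^te^{r-t}N(y(r))\,dr\qquad(0\leq s\leq t).
\end{equation}
Dividing by $h$ and letting $h\to0$ shows that $y=\dot\rho$ satisfies \eqref{eq:key} too. Taking $s=0$ and applying Gr\"onwall's inequality to $e^tN(y_h(t))$, we obtain
\begin{equation}
\label{eq:bound}
N(y_h(t))\leq N(y_h(0))\leq w'\rho(0)\qquad\forall t\geq0,\ h>0,
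\end{equation}
where the last step uses $\rho(h)\geq0$.

Let $\nu=\limsup_{t\to\infty}N(\dot\rho(t))$, which is finite, and fix $h,\epsilon>0$. Choose $t\geq h$ such that $N(\dot\rho(t))\geq\nu-\epsilon$ and $N(\dot\rho(r))\leq\nu+\epsilon$ for all $r\geq t-h$. The linear function
\[
\phi(y)=-\sum_{l:\ \dot\rho_l(t)<0}w_ly_l
\]
satisfies $\phi\leq N$, with equality at $\dot\rho(t)$. For $s\in[t-h,t]$, inequality \eqref{eq:key} gives
\[
\nu-\epsilon-e^{s-t}\phi(\dot\rho(s))\leq(1-e^{s-t})(\nu+\epsilon),
\]
and hence $\phi(\dot\rho(s))\geq\nu-2\epsilon e^h$. Integrating over $s$ and using \eqref{eq:bound},
\[
h(\nu-2\epsilon e^h)\leq\phi(y_h(t-h))\leq w'\rho(0).
\]
Letting $\epsilon\to0$ and then $h\to\infty$ yields $\nu=0$. Thus $F(x)\geq0$ at every limit point $x$ of $\rho(t)$.

\smallskip\noindent\textbf{(Limit points are equilibria)} Let $z\in X$ be the componentwise lower limit of $\rho(t)$. Every limit point $x$ satisfies $x\geq z$, and hence $G(x)\geq G(z)$. By \eqref{eq:voc} with $s=0$,
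\[
z_l\geq\liminf_{t\to\infty}G_l(\rho(t))\geq G_l(z),
\]
so $F_l(z)\leq0$ whenever $z_l<\infty$.

Fix a limit point $x$. If $z_l<\infty$, then $F_l(x)\geq0\geq F_l(z)$. If $z_l=\infty$, then $x_l=z_l$, and $F_l(x)\geq F_l(z)$ by monotonicity in the other coordinates. Thus $F(x)\geq F(z)$, whereas \eqref{eq:mass} gives $w'F(x)\leq w'F(z)$. The weights are positive, so $F(x)=F(z)$. We conclude that $F(x)\geq0$, with $F_l(x)=0$ whenever $x_l<\infty$. That is, $x$ is an equilibrium density. \qed

\end{document}
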